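# Sequential Stochastic Learning and an Exact Condition for Language Emergence Without Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Shearer (2025) found in simulations that two sequential reinforcement learners can reach a common signaling system without being told whether they have understood each other. We determine when such an outcome can be guaranteed. We change his learning rule so that a hearer reinforces a guess only when it is the first meaning that comes to mind. Consider any number of agents with $N$ meanings and $N$ signals who meet uniformly at random, try signals in the same order, and share a context dependent prior over meanings. We prove that they converge almost surely to a common optimal signaling system, from every initial state, if and only if no two meanings have equal probability in almost every context. When this condition fails and meanings are privately labeled, no feedback-free protocol succeeds with probability above 1/2. When it holds and the signals are binary strings tried in order of length, the mean word length in the limit is at most the entropy plus one bit. With finitely many contexts, agreement persists for almost all nearby private priors, including an open set on which the original rule almost surely fails.

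**Keywords:** Lewis Signaling Game; Reinforcement Learning; Feedback; Cross-Situational Learning; Law of Abbreviation

## Introduction

Lewis (1969) treated meaning as the solution of a coordination problem. In his signaling game, a sender who knows the state of nature chooses a signal, and a receiver who sees only the signal chooses an action. The best outcomes are the *signaling systems*, in which states and signals are paired one to one and both players use the same pairing. Skyrms (2010) asked how simple a learner can be and still find one.

The standard learner draws strategies from an urn and adds a ball after each success. With two equiprobable states and two signals, this almost surely produces a signaling system (Argiento, Pemantle, Skyrms, & Volkov, 2009). In larger games it fails with positive probability (Hu, Skyrms, & Tarrès, 2011). Spike, Stadler, Kirby, and Smith (2017) compare many proposed remedies.

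Shearer (2025), building on Wechsler, Shearer, and Erk (2025), proposed *sequential reinforcement learning* (SRL), in which a speaker goes through the signals in order and makes a yes or no decision about each. His Model B applies SRL to the Lewis game. His proofs for it assume that all urn proportions converge to 0 or 1.

### Learning without feedback

Learning from success presupposes that someone can tell when communication has succeeded. This is a serious assumption in an account of how communication begins (Blythe & Fisch, 2025). Shearer's Model C drops it. Speakers reinforce whatever they say, and hearers reinforce whatever they guess. In simulations with three meanings and similar priors, two such agents typically reach the same signaling system.

Little has been proved in this setting.

- Wechsler et al. (2025) show that a form reinforced by use acquires the most frequent meaning. Their community shares one table of past meanings. They note that convergence to a single meaning fails when the top frequencies tie, and they add forgetting to deal with this.
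- Fontanari and Cangelosi (2009) study two agents who learn from the contexts in which words occur. The resulting lexicons are generally not one to one.
- Blythe and Fisch (2025) study a population of Bayesian hearers without feedback. A mean field analysis and simulations indicate that communication emerges once the agents' attention is aligned beyond a threshold.

We give a necessary and sufficient condition for a common language to be attainable without feedback, and an urn rule that attains it almost surely whenever the condition holds. The rule has no payoffs, punishment or forgetting, and its convergence is proved rather than assumed.

Its one new ingredient has relatives elsewhere. A single hypothesis is tested in the word learning model of Trueswell, Medina, Hafri, and Gleitman (2013). A listener uses his own model to accept or reject a name in Taniguchi et al. (2023). Agreement takes the place of verification in peer prediction (Feng, Yu, & Chen, 2022).

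## Reinforcement learning models without feedback

There are $K\ge2$ agents, $N\ge2$ meanings $i$, and $N$ signals $j$ in a fixed common order. Each round has an independent random context $s$, drawn from a fixed probability space. In context $s$, agent $a$ thinks of meaning $i$ with probability $p_i^a(s)$.

We call the function $p_i^a$ the *profile* of meaning $i$, and identify functions that agree almost everywhere. Write

$$\langle u,v\rangle=\mathbb E[u(s)v(s)],\qquad \|u\|^2=\langle u,u\rangle,\qquad \mu_i^a=\langle p_i^a,1\rangle .$$

All *frequencies* $\mu_i^a$ are assumed positive. The prior is *common* if it does not depend on $a$, and we then drop the superscript.

In each round, independently of the context and the past, agent $a$ speaks to agent $b\ne a$ with probability $w_{ab}=w_{ba}$. Every agent has some partner. Meetings are *uniform* if all $w_{ab}$ equal one number $w$. Random roles replace the alternating roles used by Shearer.

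### Model C (Shearer) and Model E

**Speaking** Agent $a$ has one urn for each signal $j$, holding $c_{ij}^a$ balls of meaning $i$. The initial counts are arbitrary positive numbers. The speaker draws a meaning $i$ from her prior. She then draws with replacement from urns $1,2,\dots$ until she gets an $i$ ball. If this happens at urn $j$, she sends signal $j$ and adds an $i$ ball to that urn. If it never happens, she is silent and the round ends. Put

$$S_j^a=\sum_i c_{ij}^a,\qquad x_{ij}^a=\frac{c_{ij}^a}{S_j^a},\qquad U_{ij}^a=\prod_{j'<j}(1-x_{ij'}^a).$$

She expresses $i$ by $j$ with probability $X_{ij}^a=x_{ij}^aU_{ij}^a$.

**Model C** On hearing $j$, agent $b$ guesses meaning $k$ with probability proportional to $p_k^b(s)X_{kj}^b$, and adds a $k$ ball to his urn $j$.

He can make this Bayesian guess without calculation. In one *trial*, he draws a meaning from his prior and silently runs his own speaking procedure on it. He repeats until a trial produces the signal he heard, and the meaning from that trial is his guess.

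**Model E** The hearer guesses in the same way, but adds the ball only if the *first* trial produced the signal he heard. We also allow him to be inattentive, so that even then he adds it only with a fixed probability $\lambda\in(0,1]$.

In neither model is the speaker's meaning disclosed to the hearer, or the hearer's guess to the speaker. We say that the agents *converge to a common signaling system* if there is a bijection $\sigma$ from meanings to signals with $X^a_{i\sigma(i)}\to1$ for all $a$ and $i$.

### One signal: a hidden coordination game

In Model E, the count $c_{ij}^a$ increases in the next round with probability $x_{ij}^af_{ij}^a$, where

$$f_{ij}^a=U_{ij}^a\sum_{b\ne a}w_{ab}\Big\langle p_i^a,\ 1+\lambda\sum_kX_{kj}^b\,p_k^b\Big\rangle. \tag{1}$$

The term 1 comes from speaking, and the other term from hearing.

For the first signal, $U=1$. Given probability vectors $x^a$ over meanings, put $g^a=\sum_kx_k^ap_k^a$. Then (1) becomes

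$$F_i^a(x)=\sum_{b\ne a}w_{ab}\langle p_i^a,1+\lambda g^b\rangle=\frac{\partial\Phi}{\partial x_i^a}, \tag{2}$$

where

$$\Phi(x)=\sum_{a<b}w_{ab}\big(\langle g^a+g^b,1\rangle+\lambda\langle g^a,g^b\rangle\big).$$

Although nobody is paid, the urns behave like players in a potential game (Monderer & Shapley, 1996) in which choosing meaning $i$ pays $F_i^a$. With a common prior and uniform meetings,

$$F_i^a-F_i^b=w\lambda\langle p_i,g^b-g^a\rangle . \tag{3}$$

Suppose $a$ chooses $i$ and $b$ chooses $k$. By (3), the gains that each would make by copying the other add up to

$$(F_k^a-F_i^a)+(F_i^b-F_k^b)=w\lambda\|p_i-p_k\|^2. \tag{4}$$

So a disagreement between meanings with different profiles is never an equilibrium. Once signal 1 has a meaning, the factor $U$ removes that meaning from the contest for signal 2, and so on down the list.

## Theoretical results for Model E

**The exact condition** Assume a common prior and uniform meetings. Theorem 1 in the appendix shows that three statements are equivalent:

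- The profiles $p_1,\dots,p_N$ are pairwise distinct.
- Model E converges almost surely to a common signaling system from every initial state.
- Some feedback-free protocol, with privately labeled meanings and unlimited memory and computation, succeeds with probability greater than 1/2.

The only obstacle is therefore the one described by Quine (1960): two meanings, such as *rabbit* and *undetached rabbit part*, that are equally apt in every situation.

For example, let the context be a uniformly random set of $N-1$ meanings, with a uniform prior on that set. All frequencies are equal, and each scene rules out only one meaning. A common language still emerges with probability 1. If all initial counts are equal, symmetry makes the $N!$ languages equally likely, so the outcome is an arbitrary convention.

No alignment threshold appears. Suppose that speaker and hearer see the same context with probability $A$ and otherwise see independent ones, as in the simulations of Blythe and Fisch (2025). For the updates in Model E, this amounts to adding a context of probability $1-A$ in which the prior is $\mu$. Distinct profiles stay distinct for every $A>0$.

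**Efficiency** Shearer suggested that trying short signals first could explain why frequent words are short (Zipf, 1949). This law is commonly derived by minimizing a cost (Ferrer-i-Cancho, Bentz, & Seguin, 2019), and Model E has no signal costs. Suppose the equivalent statements above hold, and the signals are the nonempty binary strings in order of length. Theorem 2 shows that meaning $i$ almost surely receives a word of length at most $\log_2(1/\mu_i)+1$.

**Private priors** Theorem 3 allows private priors and any meeting network, provided the game (2) has no payoff ties. Each agent then converges to a one to one lexicon. If meetings are uniform and the priors are close to a common prior with distinct profiles, the lexicons coincide. The agents need not agree about which meanings are more frequent.

**Why the first trial matters** Theorem 4 shows that Model C lacks these guarantees. With two agents and a common prior, it fails almost surely whenever the largest frequencies tie, however informative the contexts are. It also fails almost surely on an open set of private priors where Model E succeeds.

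**The Lewis game** The proof also applies when the hearer is paid for the correct action. Theorem 5 gives an urn rule that almost surely reaches a common signaling system in every $N\times N$ Lewis game with positive state probabilities, for any number of uniformly meeting agents.

## Conclusion

With a common prior and uniform meetings, agents who repeat what they have said, and remember a word when it is the one they would have used, create a common optimal language whenever any feedback-free method can be relied on to do so. They store nothing about contexts, and they never learn whether they were understood.

The results are asymptotic and require a shared order of signals. We have not proved agreement on sparse networks, and we have not removed the convergence assumption from Shearer's theorems about Model B.

## Appendix: theorems and proofs

Let $\mathcal F_n$ be the history of the first $n$ rounds. Outside Lemma 2, the constants $C,c,\gamma>0$ and those implicit in $O(\cdot)$ may depend on the sample path and may change from line to line. We always take $\gamma\le1/4$.

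The two lemmas adapt standard tools. For arguments like Lemma 1, see Tarrès (2004) and Beggs (2005). Lemma 2 follows Pemantle (1990), Brandière and Duflo (1996) and Benaïm (1999). We prove it because our equilibria need not be isolated and our noise vanishes in some directions.

**Lemma 1** *Let $c_n$ be adapted, with constant $c_0>0$ and increments in $\{0,1\}$. Let $\pi_n=\mathbb P(c_{n+1}>c_n\mid\mathcal F_n)$. Then $\log c_n-\sum_{t<n}\pi_t/c_t$ has a finite limit almost surely.*

**Proof:** The martingale $\sum_{t<n}(c_{t+1}-c_t-\pi_t)/c_t$ has second moment at most

$$\mathbb E\sum_t\frac{\pi_t}{c_t^2}=\mathbb E\sum_t\frac{c_{t+1}-c_t}{c_t^2}\le\sum_{r\ge0}(c_0+r)^{-2},$$

so it converges. The difference $\sum_{t<n}(c_{t+1}-c_t)/c_t-\log c_n$ also converges, since $0\le1/c-\log(1+1/c)\le1/c^2$. ■

In particular, almost surely, for all $a,i,j$,

$$\log c_{ij}^a(n)=\sum_{t<n}\frac{f_{ij}^a(t)}{S_j^a(t)}+O(1). \tag{5}$$

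**Lemma 2** *Let $z_{n+1}=z_n+(h(z_n)+\xi_{n+1})/(n+1)$ in a Euclidean space, where the $\xi_n$ are uniformly bounded martingale differences. Suppose $h$ is smooth near a zero $z^*$. Let $P$ be the spectral projection of $Dh(z^*)$ for the eigenvalues with positive real part. Suppose $\mathbb E[|P\xi_{n+1}|^2\mid\mathcal F_n]$ is bounded below by a positive constant whenever $z_n$ is near $z^*$. Then $z^*$ has an open neighborhood $G$ such that, almost surely, $z_n$ does not converge to a zero of $h$ in $G$.*

**Proof:** Take $z^*=0$. All constants in this proof are deterministic.

**Step 1** We measure the distance to the center-stable manifold.

By the center-stable manifold theorem (Kelley, 1967), there is a $C^2$ map $\psi$ from a neighborhood of 0 in $\ker P$ to $\operatorname{ran}P$, with $\psi(0)=0$ and $D\psi(0)=0$, such that $h$ is tangent to its graph. Put $Y(z)=Pz-\psi(z-Pz)$.

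The $C^1$ function $DY(z)h(z)$ vanishes where $Y=0$. It therefore equals $A(z)Y(z)$, where $A$ is continuous and $A(0)$ is the restriction of $Dh(0)$ to $\operatorname{ran}P$. Choose an inner product on $\operatorname{ran}P$ and a small ball $G$ such that $y\cdot A(z)y>0$ for $y\ne0$ and $z\in G$. Every zero of $h$ in $G$ then has $Y=0$.

Write $Y_n=Y(z_n)$ and $\zeta_{n+1}=DY(z_n)\xi_{n+1}$. For large $n$ and $z_n\in G$, Taylor's formula gives

$$Y_{n+1}=Y_n+\frac{A(z_n)Y_n+\zeta_{n+1}}{n+1}+O(n^{-2}).$$

Since $DY(0)=P$ and $Y(0)=0$, after shrinking $G$ there is $\kappa>0$ with

$$\mathbb E[|Y_{n+1}|^2\mid\mathcal F_n]\ge|Y_n|^2+\frac{\kappa}{n^2},\qquad |Y_{n+1}|\ge|Y_n|+\frac{e_n\cdot\zeta_{n+1}}{n+1}-\frac C{n^2}. \tag{6}$$

Here $e_n=Y_n/|Y_n|$, or a fixed unit vector if $Y_n=0$.

**Step 2** Noise moves the process off the manifold.

Fix $\delta$ with $\delta^2=\kappa/8$, and let $m$ be large. Let $\tau$ be the first $n\ge m$ at which $z_n\notin G$ or $|Y_n|\ge\delta/\sqrt m$. Steps have size $O(1/m)$, so on $\{\tau>m\}$ we have $|Y_{n\wedge\tau}|\le2\delta/\sqrt m$ for all $n\ge m$. The first inequality in (6) gives

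$$\frac{\kappa}{m}\,\mathbb P(\tau=\infty\mid\mathcal F_m)\le\frac{4\delta^2}{m}.$$

Hence $\mathbb P(\tau<\infty\mid\mathcal F_m)\ge1/2$.

**Step 3** With probability bounded below, the process does not return.

Suppose $\tau<\infty$ and $z_\tau\in G$. Sum the terms $e_n\cdot\zeta_{n+1}/(n+1)$ from $\tau$ until the exit from $G$. This gives a martingale $M$ with conditional second moment at most $v=C/m$. Put $r=\delta/(2\sqrt m)$. Doob's inequality applied to $(M-v/r)^2$ gives

$$\mathbb P(\inf M\le-r\mid\mathcal F_\tau)\le\frac v{v+r^2}=1-\varepsilon,$$

where $\varepsilon>0$ does not depend on $m$. Off this event, the second inequality in (6) keeps $|Y_n|\ge\delta/(4\sqrt m)$ until the exit, provided $m$ is large.

Let $B$ be the event that $z_n\in G$ for all $n\ge n_0$ and $Y_n\to0$. We have shown that $\mathbb P(B\mid\mathcal F_m)\le1-\varepsilon/2$ for all large $m$. Lévy's zero-one law gives $\mathbb P(B)=0$. Now take the union over $n_0$. ■

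We treat the signals one at a time. Say that the first $j-1$ signals have *settled* if each agent $a$ has distinct meanings $i_1^a,\dots,i_{j-1}^a$ with

$$x^a_{i_l^a\,l}=1-O(n^{-\gamma})\qquad(l<j).$$

Let $L^a$ be the set of the remaining meanings. For $j=1$ there is no condition, and $L^a$ contains every meaning. We drop the index $j$ from $c,S,x,U$ and $f$.

**Proposition** *In Model E, with any priors and meeting probabilities, suppose the first $j-1$ signals settle almost surely. Then the following hold almost surely for signal $j$.*

*a) $S^a/n$ has a positive limit. If $i\notin L^a$, then $c_i^a$ is bounded. If $i\in L^a$, then $f_i^a=F_i^a(x)+O(n^{-\gamma})$.*

*b) $x$ converges to a Nash equilibrium $x^*$ of the game (2) with strategy sets $L^a$. If $i\in L^a$ is not a best reply to $x^*$, then $x_i^a=O(n^{-\gamma})$.*

*c) Let $I^a$ be the support of $x^{*a}$. For $a\ne b$, $i,i'\in I^a$ and $k,k'\in I^b$,*

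$$w_{ab}\langle p_i^a-p_{i'}^a,\ p_k^b-p_{k'}^b\rangle=0.$$

**Proof:**

**Step 1** Meanings that already have a signal drop out.

We have $U_i^a=O(n^{-\gamma})$ for $i\notin L^a$, and $U_i^a=1-O(n^{-\gamma})$ for $i\in L^a$. By (1), $f_i^a=O(n^{-\gamma})$ in the first case, and $f_i^a\ge c$ eventually in the second.

Since $S^a(n)\le S^a(0)+n$, the sums $T_n=\sum_{t<n}1/S^a(t)$ diverge. By (5), $\log c_i^a=o(T_n)$ outside $L^a$, while $\log c_i^a\ge cT_n-O(1)$ on $L^a$. So the share of $L^a$ in the urn tends to 1.

The probability of adding a ball is therefore eventually bounded below. The strong law for martingales gives $\liminf S^a/n>0$. Now (5) shows that $c_i^a$ is bounded outside $L^a$, so $x_i^a=O(1/n)$ there. Comparing (1) with (2) gives $f_i^a=F_i^a+O(n^{-\gamma})$ on $L^a$. Consequently $x_i^af_i^a=x_i^aF_i^a+O(n^{-\gamma})$ for every $i$.

**Step 2** The potential converges.

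Put $\bar F^a=\sum_ix_i^aF_i^a$ and $V=\sum_{a,i}x_i^a(F_i^a-\bar F^a)^2$. Each agent adds at most one ball per round, so

$$x_i^a(n+1)-x_i^a(n)=\frac{x_i^a(F_i^a-\bar F^a)+\epsilon_i^a(n+1)+O(n^{-\gamma})}{S^a(n)+1}, \tag{7}$$

where the $\epsilon_i^a$ are bounded martingale differences.

For any bounded martingale differences $\epsilon$, the series $\sum_t t^{1/4}\epsilon(t+1)/(S^a(t)+1)$ has almost surely finite predictable variation by Step 1, and so converges. Summation by parts shows that the tails from $n$ of $\sum_t\epsilon(t+1)/(S^a(t)+1)$ are $O(n^{-1/4})$.

Apply this to (7) and to the Taylor expansion of $\Phi$, whose gradient is $F$. Uniformly in $n'>n$,

$$|x(n')-x(n)|\le C\sum_{t=n}^{n'-1}\frac{\sqrt{V_t}}t+Cn^{-\gamma}, \tag{8}$$

$$\Phi_{n'}-\Phi_n\ge c\sum_{t=n}^{n'-1}\frac{V_t}t-Cn^{-\gamma}. \tag{9}$$

As $\Phi$ is bounded, (9) shows that $\Phi_n$ has a limit $\Phi_\infty$ and that $\sum_t V_t/t<\infty$.

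**Step 3** The urn proportions converge.

We use the gradient inequality of Łojasiewicz (1965); see Tadić (2015) for its use in stochastic approximation. For a real analytic function $\Psi$ on a compact analytic Riemannian manifold and a number $v$, it provides $C$ and $\theta\in(1/2,1)$ such that $|\Psi-v|^\theta\le C|\nabla\Psi|$ wherever $\Psi$ is close enough to $v$.

Substitute $x_i^a=(y_i^a)^2$. Then $\Phi$ is a polynomial on a product of spheres, and its squared gradient there is $4V$. So for large $n$,

$$|\Phi_\infty-\Phi_n|\le CV_n^{1/(2\theta)}.$$

Define

$$D_\ell=2^{-\gamma\ell}+\sum_{2^\ell\le t<2^{\ell+1}}\frac{V_t}t,\qquad R_\ell=\sum_{\ell'\ge\ell}D_{\ell'}.$$

The sum of $1/t$ over the $\ell$th block lies between $1/2$ and 1, so some $n$ in the block has $V_n\le2D_\ell$. Using (9) from this $n$, with $n'\to\infty$, gives $R_\ell\le CD_\ell^{1/(2\theta)}$ for large $\ell$. Hence

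$$\sqrt{D_\ell}=\frac{R_\ell-R_{\ell+1}}{\sqrt{D_\ell}}\le C\,\frac{R_\ell-R_{\ell+1}}{R_\ell^\theta}\le C\big(R_\ell^{1-\theta}-R_{\ell+1}^{1-\theta}\big).$$

Thus $\sum_\ell\sqrt{D_\ell}<\infty$. The Cauchy–Schwarz inequality on each block gives $\sum_t\sqrt{V_t}/t<\infty$. By (8), $x(n)$ converges to some $x^*$.

**Step 4** The limit is a Nash equilibrium.

By the strong law, $S^a/n\to r^a:=\bar F^a(x^*)>0$. For $i\in L^a$, (5) gives

$$\frac{\log c_i^a}{\log n}\to\frac{F_i^a(x^*)}{r^a}.$$

Since $c_i^a=O(n)$, we get $F_i^a(x^*)\le r^a$. If the inequality is strict, then $x_i^a=O(n^{-\gamma})$. This proves a) and b).

**Step 5** If c) fails, the limit is linearly unstable.

Let $z_n$ be the vector of all counts in the first $j$ urns of all agents, divided by $n$. Let $\Delta$ be the next increment of these counts. The law of $\Delta$ is a rational function of $z_n$, smooth wherever all urn totals are positive. So $z_n$ obeys the recursion in Lemma 2, with $h(z)=\mathbb E_z\Delta-z$.

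Parts a) and b) apply to each of the signals $1,\dots,j$. Hence $z_n$ converges to a point $z^*$ with positive urn totals, and $h(z^*)=0$ by the strong law.

Let $E$ be the span of the coordinate vectors $e_i^a$ of the $j$th urns, for $i\in I^a$. Near $z^*$, the flow $\dot z=h(z)$ preserves $z^*+E$. In terms of urn totals $\rho^a$ and proportions $x^a$, it is given on that set by

$$\dot\rho^a=\bar F^a-\rho^a,\qquad \dot x_i^a=x_i^a(F_i^a-\bar F^a)/\rho^a.$$

The linearization at $z^*$ is block triangular. Rescaling one urn is an eigendirection with eigenvalue $-1$. The other block is $MH$, acting on the vectors $(v^a)$ with each $v^a$ supported on $I^a$ and summing to zero. Here $H$ is the Hessian of $\Phi$ on this space, and $M$ has diagonal blocks

$$\big(\operatorname{diag}(x^{*a})-x^{*a}(x^{*a})^{\mathsf T}\big)/r^a,$$

so it is positive definite on this space.

Failure of c) means exactly that $H\ne0$. The diagonal blocks of $H$ vanish, because $\Phi$ is affine in each $x^a$. Choose $v^a$ and $v^b$ that $H$ pairs nontrivially. Changing the sign of one if necessary shows that the quadratic form of $H$ takes a positive value. So $MH$, being similar to $M^{1/2}HM^{1/2}$, has a positive eigenvalue.

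Let $P$ be the projection in Lemma 2. It does not vanish on $E$, so $Pe_i^a\ne0$ for some $a$ and some $i\in I^a$.

**Step 6** Such a limit has probability zero.

We check that $P\Delta$ is not constant under the law of $\Delta$ at $z^*$.

Since c) fails, some agent has at least two meanings in her support. With positive probability she is the speaker, she draws one of these meanings, and her first $j$ urns all reject it. Then $P\Delta=0$.

Also with positive probability, agent $a$ expresses $i$ by signal $j$ to some partner $b$. There are two cases.

- If $|I^b|\ge2$, then $b$ adds no ball with conditional probability at least $1-\max_kx_k^{*b}>0$. In that event $\Delta=e_i^a$.
- If $I^b=\{k\}$, then $\Delta$ is $e_i^a$ or $e_i^a+e_k^b$. Here $e_k^b$ rescales an urn, so $Pe_k^b=0$.

In both cases $P\Delta=Pe_i^a\ne0$ with positive probability.

Let $Z$ be the deterministic set of zeros of $h$ in the nonnegative orthant that have positive urn totals and at which $P\Delta$ has positive variance. By continuity of the law of $\Delta$, Lemma 2 applies at every point of $Z$. Countably many of the resulting neighborhoods cover $Z$. So almost surely $z^*\notin Z$, and c) holds. ■

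For the converse in Theorem 1 we need a general notion of *feedback-free protocol*. Each agent knows the meanings only by private names, assigned by an independent uniformly random labeling. Without this condition, the rule "use signal $i$ for meaning $i$" would already be a common language.

Each agent is told its prior in its own names. It observes the contexts, the meetings, the meanings it draws itself, and all signals sent. It may use unlimited memory and computation, and both private and shared randomness. From its whole infinite record it outputs a bijection from its names to the signals. The protocol *succeeds* if all outputs define the same bijection on meanings.

**Theorem 1** *Assume a common prior and uniform meetings, and let $\lambda\in(0,1]$. The following are equivalent.*

*a) The profiles $p_1,\dots,p_N$ are pairwise distinct.*

*b) From all positive initial counts, Model E converges almost surely to a common signaling system.*

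*c) Some feedback-free protocol succeeds with probability greater than 1/2.*

*When they hold, almost surely there is $\gamma>0$ such that the conditional probability of silence or a wrong guess in round $n$ is $O(n^{-\gamma})$.*

**Proof:** Assume a). We show by induction on $j$ that the first $j$ signals almost surely settle, on the same meanings for all agents. Suppose this holds for $j-1$. The Proposition applies, with all $L^a$ equal to one set $L$.

**Step 1** At $x^*$, all the functions $g^a$ are equal.

Fix $a\ne b$ and put $u=x^{*b}-x^{*a}$. The equilibrium conditions give $\sum_iu_iF_i^a(x^*)\le0$ and $\sum_iu_iF_i^b(x^*)\ge0$. Subtracting and using (3) gives $w\lambda\|g^b-g^a\|^2\le0$. Hence $\sum_iu_ip_i=0$.

**Step 2** All the supports are equal.

By Step 1 and (2), $\sum_iu_iF_i^a(x)=0$ for *every* $x$. Since $u$ is supported on $L$, it follows that $\sum_iu_if_i^a=O(n^{-\gamma})$. Use (5), the linear growth of $S^a$, and $\sum_iu_i=0$ to get

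$$\sum_iu_i\log x_i^a(n)=O(1).$$

The terms with $i\in I^a$ are bounded. Every other term has $u_i=x_i^{*b}\ge0$ and $\log x_i^a\to-\infty$. So $x_i^{*b}=0$ outside $I^a$. By symmetry, $I^a=I^b$.

If $i$ and $k$ lie in this common support, part c) of the Proposition gives $\|p_i-p_k\|^2=0$, so $i=k$. Thus every agent's $j$th urn converges to the same single meaning $i\in L$.

**Step 3** This equilibrium is strict.

Let $B$ be the set of $k\in L\setminus\{i\}$ with $F_k^a(x^*)=F_i^a(x^*)$. It does not depend on $a$. Suppose it is not empty, and put $d_l=p_l-p_i$. For $k\in B$ and every $x$, (2) gives

$$F_k^a(x)-F_i^a(x)=w\lambda\sum_{b\ne a}\sum_lx_l^b\langle d_k,d_l\rangle .$$

Let $d=\sum_{k\in B}\alpha_kd_k$ be the point of least norm in the convex hull of $\{d_k:k\in B\}$. Then $\langle d,d_l\rangle\ge0$ for $l\in B$. Also $d_i=0$, and $x_l^b=O(n^{-\gamma})$ for $l\notin B\cup\{i\}$ by the Proposition. Therefore

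$$\sum_{k\in B}\alpha_k(f_k^a-f_i^a)\ge-Cn^{-\gamma}.$$

By (5), $\sum_{k\in B}\alpha_k\log(x_k^a/x_i^a)$ is bounded below. This contradicts $x_k^a\to0$ for all $k\in B$.

So $B$ is empty, and the Proposition gives $x_i^a=1-O(n^{-\gamma})$. The induction is complete. It yields a bijection $\sigma$ with $X^a_{i\sigma(i)}=1-O(n^{-\gamma})$, which proves b).

For the error bound, let $j=\sigma(i)$. In any context with $p_i(s)>0$, the probability that the speaker draws $i$, sends $j$ and is misunderstood by $b$ is at most

$$p_i(s)\,\frac{\sum_{k\ne i}p_k(s)X_{kj}^b}{p_i(s)X_{ij}^b}=O(n^{-\gamma}),$$

uniformly in $s$. Silence and all other signals have probability $O(n^{-\gamma})$.

**Step 4** The remaining implications.

Model E with all initial counts equal to 1 is a feedback-free protocol, with the limiting lexicon as output. So b) implies c).

That c) implies a) is a symmetry argument of the kind used by Crawford and Haller (1990). Suppose $p_i=p_k$ with $i\ne k$. Pair each choice of labelings with the one obtained by exchanging agent 1's names for $i$ and $k$. The priors, written in private names, are the same for both choices. So the outputs, written in private names, have the same joint law. Any given outputs are a success for at most one choice in the pair. The probability of success is therefore at most 1/2. ■

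**Theorem 2** *Assume a common prior with distinct profiles and uniform meetings. Almost surely, the limit $\sigma$ of Model E satisfies $\mu_k<(1+\lambda)\mu_i$ whenever $\sigma(i)<\sigma(k)$. If signal $j$ is the $j$th nonempty binary string in order of length, then the word for $k$ has length at most $\log_2(1/\mu_k)+1$. The mean length is thus at most the entropy of $\mu$ plus one bit.*

**Proof:** Meaning $k$ was still available when signal $\sigma(i)$ settled. Step 3 above and $0\le p_i\le1$ give

$$\mu_k\le\mu_k+\lambda\langle p_k,p_i\rangle<\mu_i+\lambda\|p_i\|^2\le(1+\lambda)\mu_i.$$

Let $j=\sigma(k)$. Each of the $j-1$ earlier meanings has frequency above $\mu_k/2$, so $1\ge\mu_k+(j-1)\mu_k/2$. Hence $j+1\le2/\mu_k$. The $j$th string has length $\lfloor\log_2(j+1)\rfloor$. ■

The code is one to one but need not be prefix-free. If unequal frequencies always differ by a factor of at least $1+\lambda$, the meanings are sorted exactly by frequency. The mean length is then the least possible for these signals.

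Say that there are *no ties* if, for each agent $a$ and each pure choice by the others, the numbers $F_1^a,\dots,F_N^a$ are distinct. With finitely many contexts, each tie is a nontrivial polynomial equation in the private priors. So Lebesgue almost all private priors have no ties.

**Theorem 3** *Consider Model E with private priors and no ties.*

*a) For any meeting probabilities, almost surely each agent $a$ has a bijection $\sigma^a$ with $X^a_{i\sigma^a(i)}\to1$ for all $i$.*

*b) Suppose meetings are uniform. Let $p$ be a prior with $d=\min_{i\ne k}\|p_i-p_k\|>0$, and suppose*

$$\eta:=\max_{a,i}\|p_i^a-p_i\|<\frac{\lambda d^2}{12(K-1)}.$$

*Then the agents converge almost surely to a common signaling system.*

**Proof:** a) Use induction on $j$. Suppose some $I^a$ contains two meanings $i,i'$. By part c) of the Proposition, $F_i^a-F_{i'}^a$ is constant as the other agents vary within their supports. It is zero at $x^*$, so it is zero at a pure choice, which is a tie. Hence $x^*$ is pure. It is strict because there are no ties. By parts a) and b) of the Proposition, signal $j$ settles.

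b) Suppose the agents agree on the first $j-1$ signals, so that the sets $L^a$ coincide. At a pure choice, replacing $p$ by the private priors changes each $F_i^a$ by at most $w(K-1)(1+2\lambda)\eta\le3w(K-1)\eta$. If two agents chose different meanings at $x^*$, then by (4) their gains from copying each other would add up to at least

$$w\lambda d^2-12w(K-1)\eta>0.$$

This is impossible at a Nash equilibrium. ■

**Theorem 4** *Consider two agents whose roles in each round are assigned by a fair coin, with any positive initial counts.*

*a) If the prior is common and two meanings share the largest frequency, then Model C almost surely does not converge to a common signaling system.*

*b) For each $\lambda\in(0,1]$, with two meanings and two equally likely contexts, there is a nonempty open set of private priors on which Model E converges to a common signaling system with probability 1 and Model C does so with probability 0.*

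**Proof:** Consider signal 1 in Model C, and let $b$ be the agent other than $a$. The count $c_i^a$ increases with probability $x_i^af_i^a$, where now

$$f_i^a=\tfrac12\big(\mu_i^a+\langle p_i^a,g^b/g^a\rangle\big).$$

By Lemma 1, (5) holds with this $f$.

a) The two urns receive balls in the same rounds, with probability $\pi=\frac12\langle g^1+g^2,1\rangle$. Let $S$ be the larger urn total, and let $i$ have the largest frequency. Since $y+1/y\ge2$ for $y>0$, we have $f_i^1+f_i^2\ge2\mu_i\ge2\pi$. By (5), and Lemma 1 applied to $S$,

$$\log c_i^1+\log c_i^2\ge2\sum_{t<n}\frac{\pi_t}{S_t}-O(1)=2\log S_n-O(1).$$

So $x_i^1x_i^2$ stays bounded away from zero. This holds for two different meanings, so signal 1 never acquires a single meaning.

b) Fix $0<\varepsilon<\lambda/48$. Listing values in the two contexts, put

$$p_1^1=(\tfrac34+\varepsilon,\ \tfrac14+\varepsilon),\qquad p_1^2=(\tfrac34-\varepsilon,\ \tfrac14-\varepsilon).$$

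At $\varepsilon=0$ the prior is common, $d^2=1/4$, and $|F_1^a-F_2^a|=w\lambda/8$ at every pure choice. The perturbation changes this difference by at most $6w\varepsilon$, so there are no ties. Theorem 3b) applies, and Model E succeeds.

Suppose that in Model C both first urns converge to meaning 1. Then $g^1/g^2\to p_1^1/p_1^2>1$. Since $\mu_1^1=\mu_2^2=\frac12+\varepsilon$ and $\mu_1^2=\frac12-\varepsilon$,

$$2(f_2^2-f_1^2)\to\mu_2^2+\langle p_2^2,\ p_1^1/p_1^2\rangle-\mu_1^2-\mu_1^1>2\varepsilon.$$

By (5), $c_2^2/c_1^2\to\infty$, a contradiction. Exchanging the agents, the meanings and the contexts rules out meaning 2. All the inequalities needed are strict, so they persist for nearby priors. ■

Finally, define **Model F** for the ordinary Lewis game. The speaker observes state $i$ with probability $\mu_i$, and speaks and reinforces as in Model E. On hearing $j$, the hearer draws a ball from his urn $j$, replaces it, and takes the corresponding action. He adds another ball of that type only if the action is correct.

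**Theorem 5** *With uniform meetings, any positive state probabilities and any positive initial counts, Model F converges almost surely to a common signaling system, and the probability of a correct action tends to 1.*

**Proof:** In place of (1) we have

$$f_{ij}^a=w\mu_i\sum_{b\ne a}(U_{ij}^a+X_{ij}^b).$$

Define the game (2) by taking $\lambda=1$ and letting the context be the state, so that $p_i(s)=\mathbf 1\{s=i\}$. These profiles are distinct, and $F_i^a=w\mu_i\sum_{b\ne a}(1+x_i^b)$.

Suppose the first $j-1$ signals have settled on common meanings, leaving the set $L$. Then $f_i^a=O(n^{-\gamma})$ outside $L$. On $L$ we have $f_i^a=F_i^a+O(n^{-\gamma})$, which is bounded below, with exact equality $f_i^a=F_i^a$ on $z^*+E$.

The increments of the first $j$ urns again have a law that is rational in their proportions. A hearer of signal $j$ again adds a $k$ ball with probability at most $x_k^b$, and adds some ball with probability at most $\max_kx_k^b$. These are the only properties of the hearing rule used in the Proposition and in Steps 1 to 3 of Theorem 1. That induction therefore applies and gives $X^a_{i\sigma(i)}\,x^b_{i\sigma(i)}\to1$ for all $a,b,i$. ■
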